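# The continuous assignment problem in shop environments: exact algorithms and complexity lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sourd's continuous assignment problem schedules preemptive tasks on one machine under piecewise linear position costs. We extend it to $m$ machines and to jobs with several operations, which gives the fluid relaxation of the job shop. We reduce this infinite-dimensional problem to one convex quadratic program.

When every job has a fixed route, an instance of $N$ bits is solved exactly in time $N^{O(m)}$. In particular, fluid re-entrant lines with linear holding costs and a fixed number of machines can be controlled optimally over a finite horizon in polynomial time. When routes are chosen in an acyclic network, the time is $N^{O(m^2\log N)}$.

Under the Exponential Time Hypothesis, the exponent must be linear in $m$ in the first case. It must be of order $\log N$ in the second, even on one machine, so that this one-machine problem is neither polynomial nor NP-hard. Under the same hypothesis, minimizing weighted mean busy time on an unbounded number of unrelated machines takes time $N^{\Omega(\log N)}$. Unconditionally, its optimal schedules may need $m^{\Omega(\log m)}$ preemptions.

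## 1 Introduction

Branch-and-bound methods for just-in-time scheduling need lower bounds that remain computable when processing times are large. For one machine, Sourd [17] obtains such a bound by letting tasks be interrupted at any instant and charging each infinitesimal piece according to its position. This *continuous assignment problem* is solvable in polynomial time. He concludes with the expectation that the approach extends efficiently to richer machine environments, shops in particular.

In a shop, the pieces of a job must also pass through its operations in order. The relaxation then becomes a fluid control problem, of the kind used for high-multiplicity job shops [3] and re-entrant lines [18]. Finite exact algorithms and approximation schemes exist for these problems. To our knowledge, no exact polynomial algorithm was known even for two machines.

We give one for every fixed number of machines, and we show where the extension stops being efficient. In the table, $N$ is the binary input length and the lower bounds assume the Exponential Time Hypothesis (ETH).

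| Problem | Exact algorithm | Lower bound |
|---|---|---|
| Fixed routes | $N^{O(m)}$ | $N^{\Omega(m)}$ |
| A choice of machine for each operation | $N^{O(m^2)}$ | $N^{\Omega(m)}$ |
| Acyclic routing networks, fixed $m\ge 1$ | $N^{O(\log N)}$ | $N^{\Omega(\log N)}$ |
| Weighted mean busy time on unrelated machines, $m$ in the input | $N^{O(m)}$ | $N^{\Omega(\log N)}$ |

The obstacle to an exact algorithm is that both the switching times and the processing rates are unknown, which makes the natural finite formulation nonconvex. We show that one scalar, the slope of the instantaneous cost, takes its values in a list that can be computed in advance, and takes them in decreasing order. Fixing these values makes the formulation convex.

Section 2 defines the problem and its dual and reviews earlier work. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 applies the algorithm to earliness-tardiness shops and to holding costs.

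## 2 Problem description

### 2.1 The primal problem

Jobs are to be processed on machines $1,\dots,m$ during $[0,T]$. Each job has its own *routing network*. This is an acyclic digraph, possibly with parallel arcs, in which every node lies on a path from a *start* node to an *end* node. Such a path is a *route*.

An arc $o$ is an *operation*. It has a machine $i(o)$, a processing time $p_o>0$, a time window $I_o$ (by default $[0,T]$), and a piecewise linear cost function $g_o$, which may be discontinuous. Some jobs may be declared *exclusive*, meaning that they cannot use more than one machine's worth of capacity at a time. All data are rational.

The unknown $y_o(t)$ is the rate at which the job passes through $o$, the whole job counting as one unit. Put $X_o(t)=\int_0^t y_o$. The *stock* at node $w$ is

$$x_w(t)=x_w(0)+\sum_{o\text{ entering }w}X_o(t)-\sum_{o\text{ leaving }w}X_o(t),$$

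where $x_w(0)$ is $1$ at start nodes and $0$ elsewhere. The *shop continuous assignment problem* (SCAP) is the following problem over measurable rates:

$$\begin{aligned}
\min\quad&\textstyle\sum_o\int_0^T g_o(t)y_o(t)\,dt&&&&(1)\\
\text{s.t.}\quad&\textstyle\sum_{o:\,i(o)=i}p_oy_o(t)\le1&&\text{for every machine }i,&&(2)\\
&\textstyle\sum_{o\text{ of }j}p_oy_o(t)\le1&&\text{for every exclusive job }j,&&(3)\\
&x_w(t)\ge0,\ \text{ and } x_w(T)=1\text{ at end nodes},&&&&(4)\\
&y_o(t)\ge0,\ \text{ and } y_o(t)=0\text{ outside }I_o.&&&&(5)
\end{aligned}$$

Routes are *fixed* if every network is a path, as in a job shop. They are *flexible* if every network is a path whose arcs may be replaced by bundles of parallel arcs. With one machine and one operation per job, the substitution $\delta_o=p_oy_o$, $f_o=g_o/p_o$ gives the problem of [17] (see Remark 1).

SCAP is a separated continuous linear program. Pullan [15] showed that such programs with piecewise linear data have optimal solutions with finitely many pieces. Luo and Bertsimas [13] treat the switching times as variables of nonconvex quadratic programs. Weiss [19] gave a finite simplex method, developed further in [16], and monotonicity of the kind used in Lemma 3 appears in his analysis. These methods come without polynomial running-time bounds. The algorithms of Fleischer and Sethuraman [7] are approximate, with time polynomial in the inverse of the relative error. One-station problems with linear holding costs are solved by index rules [5]; see also [2].

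### 2.2 The dual problem

Let $v_1,\dots,v_m$ be nonnegative piecewise linear *machine prices*. For a job $j$, let $u_j$ be the infimum of

$$\sum_{l=1}^{k}\bigl(g_{o_l}(t_l)+p_{o_l}v_{i(o_l)}(t_l)\bigr)\tag{6}$$

over its routes $(o_1,\dots,o_k)$ and all times $0\le t_1\le\dots\le t_k\le T$. We need only weak duality.

**Lemma 1.** *Every feasible solution costs at least $\sum_ju_j-\sum_i\int_0^Tv_i$.*

*Proof.* Let $U_w(t)$ be the infimum of (6) over paths from the start node to $w$, with nondecreasing times at most $t$. This function is bounded and nonincreasing, and it is zero at start nodes. An operation $o$ from $w$ to $w'$ satisfies

$$g_o(t)+p_ov_{i(o)}(t)\ge U_{w'}(t)-U_w(t).$$

Multiply by $y_o(t)$, sum and integrate. By (2), the cost plus $\sum_i\int v_i$ is at least $\sum_w\int U_w\dot x_w\,dt$. If $w$ is not a start node, integration by parts gives

$$\int U_w\dot x_w\,dt=U_w(T)x_w(T)-\int x_w\,dU_w\ge U_w(T)x_w(T).$$

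At time $T$ all stock is at the end nodes, so these terms add up to $\sum_j u_j$. □

## 3 Solving the problem

**Theorem 2.** *One can decide whether an instance of SCAP is feasible and, if so, compute an exact optimal solution in time*

1. *$N^{O(m)}$ if routes are fixed, or if every route has a single operation;*
2. *$N^{O(m^2)}$ if routes are flexible;*
3. *$N^{O(m^2\log N)}$ in general.*

*The solution is piecewise constant, with rational rates and switching times.*

### 3.1 The slopes of an optimal solution

Cut $[0,T]$ at all breakpoints of the costs and all ends of windows. This gives $O(N)$ *periods*. Within a period, each operation is either allowed or forbidden, and $g_o(t)=a_o+b_ot$. Constraints (2), (3) and (5) then say that $y(t)$ lies in a fixed polytope $Y$.

Put $\varphi(t)=b\cdot X(t)$. The cost incurred on a subinterval $[s,s']$ of the period is

$$a\cdot\bigl(X(s')-X(s)\bigr)+s'\varphi(s')-s\varphi(s)-\int_s^{s'}\varphi(t)\,dt.\tag{7}$$

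A feasible instance has an optimal solution. Indeed, the feasible functions $X$ are uniformly Lipschitz. They form a closed set under uniform convergence, because the rate constraints say that difference quotients within a period lie in $Y$. The cost is continuous by (7), so the Arzelà–Ascoli theorem applies.

Fix a period. A *segment* is a nonempty path of allowed operations. Its *profile* in $\mathbb Q^{m+2}$ lists its total processing time on each machine, its sum of the $a_o$, and its sum of the $b_o$. A set $\mathcal C$ of segments is a *catalogue* if the profile of every segment is a convex combination of profiles of members of $\mathcal C$ with the same two endpoints.

A vector $\lambda\in\mathbb R^{\mathcal C}$ defines rates $y(\lambda)$ by sending flow $\lambda_S$ along each segment $S$. Let

$$P=\{\lambda\ge0:\ y(\lambda)\text{ satisfies (2) and (3)}\}.$$

This is a bounded polytope. The *critical slopes* of the period are the values of $b\cdot y(\lambda)$ at the vertices of $P$.

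The total load is at most $m$, so at most $m$ of the constraints (3) are tight at any point. A vertex is therefore determined by at most $2m$ nonzero coordinates and as many tight constraints. Hence all critical slopes can be listed in time $(N+|\mathcal C|)^{O(m)}$.

**Lemma 3.** *In every optimal solution, $\varphi$ is concave on the period, and $\varphi'(t)$ is a critical slope for almost every $t$.*

*Proof.* If $\varphi$ is not concave, it lies strictly below one of its chords on the whole interior of some interval $[s,s']$. Replace $y$ on this interval by its mean. The new rate lies in $Y$, and the new stocks interpolate linearly between nonnegative vectors. By (7) the cost decreases, a contradiction.

Now let $t$ be an interior point at which $X$ is differentiable, and let $y=X'(t)\in Y$. Since stocks are nonnegative, $x_w(t)=0$ implies $\dot x_w(t)=0$. Decompose the acyclic flow $y$ into segments leading from nodes with $\dot x_w(t)<0$ to nodes with $\dot x_w(t)>0$. Every endpoint of these segments has positive stock at time $t$.

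Let $\pi$ be the linear map that sends a rate vector $y$ to the triple $(\dot x,\ a\cdot y,\ b\cdot y)$. Replace each segment of the decomposition by a convex combination of catalogue segments with the same endpoints and the same average profile. This preserves the load of each job on each machine. We obtain $\lambda\in P$ with $\pi(y(\lambda))=\pi(y)$, supported on segments whose endpoints have positive stock.

Suppose that $b\cdot y$ is not a critical slope. Then $b\cdot y(\cdot)$ is not constant on the smallest face of $P$ containing $\lambda$. So there is a vector $\xi$ with

$$\lambda\pm\xi\in P,\qquad \gamma:=b\cdot y(\xi)>0.$$

The support of $\xi$ lies in that of $\lambda$. Put $\zeta=\pi(y(\xi))$. Then $\pi(y)\pm\zeta\in\pi(Y)$, and the stock coordinates of $\zeta$ vanish at every node that is empty at time $t$.

Let $\bar y$ be the mean rate on $[t-h,t+h]$. It lies in $Y$ and tends to $y$ as $h\to0$. For small $h$, both points $\pi(\bar y)\pm\zeta/2$ lie in the polytope $\pi(Y)$. To see this, take a defining inequality of $\pi(Y)$. If it is tight at $\pi(y)$, moving along $\zeta$ does not affect it. If it has slack $\sigma>0$ there, then $\pm\zeta/2$ uses at most $\sigma/2$, and its slack at $\pi(\bar y)$ tends to $\sigma$.

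Use a constant rate in $Y$ with image $\pi(\bar y)+\zeta/2$ on $[t-h,t]$, and one with image $\pi(\bar y)-\zeta/2$ on $[t,t+h]$. The increments of $x$, $a\cdot X$ and $\varphi$ over the whole interval are unchanged. Stocks that were zero at time $t$ now follow their chords. The other stocks stay positive for small $h$. The new solution is therefore feasible.

The old $\varphi$ is within $o(h)$ of its chord. The new one exceeds that chord by a tent of height $\gamma h/2$. By (7), the cost falls by $\gamma h^2/2-o(h^2)>0$, a contradiction. □

### 3.2 A convex quadratic program

For a period $[\tau,\tau']$ with critical slopes $\beta_1>\dots>\beta_r$, introduce times

$$\tau=t_0\le t_1\le\dots\le t_r=\tau'$$

and vectors $z_1,\dots,z_r$. The vector $z_l$ gives the amounts processed during $[t_{l-1},t_l]$. Impose

$$z_l\in(t_l-t_{l-1})\,Y,\qquad b\cdot z_l=\beta_l\,(t_l-t_{l-1}).\tag{8}$$

These constraints are linear in the variables $t_l$ and $z_l$. Assign to the period the cost

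$$\sum_{l=1}^r\Bigl(a\cdot z_l+\frac{\beta_l}2(t_l^2-t_{l-1}^2)\Bigr)
=\sum_{l=1}^r a\cdot z_l+\sum_{l=1}^{r-1}\frac{\beta_l-\beta_{l+1}}2\,t_l^2+\frac{\beta_r\tau'^2-\beta_1\tau^2}2.\tag{9}$$

This function is convex because the slopes decrease. Let QP be the problem of minimizing the sum of (9) over all periods, subject to the ordering of the times, to (8), and to (4) at all the times $t_l$. The last constraints are linear in the $z_l$.

**Lemma 4.** *QP is feasible if and only if SCAP is. Every optimal solution of QP yields an optimal solution of SCAP.*

*Proof.* Given a feasible point of QP, use the constant rate $z_l/(t_l-t_{l-1})$ on each interval of positive length. On the other intervals, (8) forces $z_l=0$. Stocks are linear between consecutive times, so they remain nonnegative. By (8), the cost on the $l$-th interval is the $l$-th term on the left of (9).

Conversely, take an optimal solution of SCAP. By Lemma 3, each period splits into consecutive intervals, some possibly of length zero, on which $\varphi'$ equals $\beta_1,\dots,\beta_r$ in this order. The endpoints of these intervals and the increments of $X$ over them form a feasible point of QP with the same cost. □

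A convex quadratic program with rational data and linear constraints can be solved exactly, with a rational solution, in polynomial time [12]. So SCAP is solved in time $(N+K)^{O(m)}$ once we have a catalogue of size at most $K$ for every period.

### 3.3 Computing the catalogues

The general case below uses Gusfield's path-doubling argument for parametric shortest paths [9], applied to the cells of a hyperplane arrangement. See [8] for earlier bounds with several parameters.

**Lemma 5.** *A catalogue can be computed in time $N^{O(1)}$, $N^{O(m)}$ and $N^{O(m\log N)}$ in the three cases of Theorem 2.*

*Proof.* In the first case there are $O(N^2)$ segments, and we take them all.

For $c\in\mathbb R^{m+2}$, define the length of a segment as the scalar product of $c$ with its profile. We construct finitely many open convex cones whose closures cover $\mathbb R^{m+2}$. For each cone and each pair of nodes joined by a segment, we store a segment that is shortest for all $c$ in the cone.

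The stored segments form a catalogue. Indeed, each vertex of the convex hull of the profiles between two nodes is the unique minimizer for an open set of vectors $c$, and this set meets one of the cones.

A family of $N^{O(1)}$ hyperplanes through the origin cuts a cone into $N^{O(m)}$ open cones. These can be listed by inserting the hyperplanes one at a time and using linear programming. We start with the hyperplanes that compare parallel arcs with distinct profiles. For flexible routes this suffices, since a shortest segment takes a shortest allowed arc in each bundle.

In general, suppose that a cone stores shortest segments among those with at most $2^k$ arcs. A shortest segment with at most $2^{k+1}$ arcs can be chosen as a stored segment or as a concatenation of two stored segments. Each pair of nodes thus has $O(N)$ candidates. Cut the cone by the $O(N^4)$ hyperplanes that compare candidates with distinct profiles, and store the best candidates in each part. After $\lceil\log_2N\rceil$ rounds all segments are covered, and there are $N^{O(m\log N)}$ cones. □

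Lemmas 4 and 5 prove Theorem 2.

**Remark 1.** When every route has a single operation, fractional use of machines is unnecessary. In the variables $p_oy_o$, constraints (2) and (3) are degree constraints of a bipartite graph. Each constant rate is therefore a convex combination of 0–1 assignments. Run these assignments one after another, in decreasing order of $b\cdot y$. This is feasible, and it makes $\varphi$ concave on the interval, so by (7) the cost does not increase. The result is an ordinary preemptive schedule.

## 4 Complexity lower bounds

ETH states that for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. By the sparsification lemma [11] and the textbook reduction, it implies the same statement for Subset Sum with $n$ numbers of $O(n)$ bits. The running-time bounds below apply to computing the optimal value alone.

### 4.1 The number of machines

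We first show that optimal prices can carry out a computation. A *circuit* with $s$ gates is a list of functions $z_1,\dots,z_s$ on an interval $[0,T_0]$. Each $z_i(t)$ is the maximum of finitely many rational affine expressions in $t,z_1(t),\dots,z_{i-1}(t)$.

By a *flow shop* we mean an instance with fixed routes and no exclusive jobs, in which each job visits some of the machines in increasing order.

**Lemma 6.** *From a circuit with $s$ gates one can build, in polynomial time, two flow shops with $2s$ machines whose optimal values determine $\int_0^{T_0}z_s$. Their cost functions have at most two pieces.*

*Proof.* Compute, gate by gate, a bound $H$ on all the $|z_i|$. Put $v_{2i-1}=H+z_i$, $v_{2i}=2H-v_{2i-1}$ and $m=2s$. These functions are nonnegative. Using $z_k=v_{2k-1}-H=H-v_{2k}$, we can write each of them as

$$v_i(t)=\max_{j\in J_i}\Bigl(\alpha_j+\gamma_jt-\sum_{k<i}c_{jk}v_k(t)\Bigr),\qquad c_{jk}\ge0.\tag{10}$$

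Let $C\ge1$ bound all the $c_{jk}$, and let $\Lambda$ bound all the sums $\sum_kc_{jk}\operatorname{Lip}(v_k)$. Choose $W_m\in\{1,2\}$, and put $W_i=2(C+1)^{m-i}$ for $i<m$ and $Q=W_1T_0$. All these numbers can be taken of polynomial length.

For each $j\in J_i$, create a job. It visits, in increasing order, the machines $k<i$ with $c_{jk}>0$, with processing times $Qc_{jk}/W_k$. It ends on machine $i$, with processing time $Q/W_i$.

On $[0,T_0]$, give its last operation the cost $-Q(\alpha_j+\gamma_jt)$ and the others the cost zero. Then add $Q\Lambda(T_0-t)$ to its first operation and subtract it from its last. After $T_0$, all costs are zero. Set $T=T_0+\sum_op_o$. We claim that the optimal value is

$$-\sum_iW_i\int_0^{T_0}v_i.\tag{11}$$

For the lower bound, apply Lemma 1 with prices $W_iv_i$ up to time $T_0$ and zero afterwards. If the last operation in (6) occurs after $T_0$, every term is nonnegative. Otherwise, let $t$ be the time of the last operation, $t'$ that of the first, and $t_k$ the time of the visit to machine $k$. Expression (6), divided by $Q$, is

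$$\sum_kc_{jk}v_k(t_k)+v_i(t)-\alpha_j-\gamma_jt+\Lambda(t-t').$$

This is nonnegative by (10) and the choice of $\Lambda$. Hence every $u_j\ge0$, and (11) is a lower bound.

For the upper bound, fix $t\le T_0$ and consider $i=m,m-1,\dots,1$ in turn. Choose $j(i)$ attaining the maximum in (10). Run all operations of this job at rate $\rho_i/Q$, where

$$\rho_i=W_i-\sum_{i'>i}c_{j(i'),i}\,\rho_{i'}.$$

Since $W_i\ge C\sum_{i'>i}W_{i'}$, we have $0\le\rho_i\le W_i$. Every machine is exactly full, and no job is processed beyond one unit by time $T_0$. By (10), the cost per unit time is $-\sum_iW_iv_i(t)$. The remaining work is done after $T_0$ at no cost. This proves the claim.

The values for $W_m=1$ and $W_m=2$ differ by $\int_0^{T_0} v_m=HT_0-\int_0^{T_0} z_s$. □

The next proof folds the time axis repeatedly, as deformed products of polytopes do [1]. The idea of enumerating subset sums along an exponentially long trajectory is used by Disser and Skutella [6] for network flows.

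**Theorem 7.** *Under ETH there is $c>0$ such that, for every $m\ge18$, flow shop instances of SCAP with $m$ machines and two-piece costs cannot be solved in time $O(N^{cm})$.*

*Proof.* Take a Subset Sum instance with $n$ integers and target $A$. Pad it with zeros so that it splits into $k$ equal groups, and put $B=2^{n/k}$. Let $\phi_l(0),\dots,\phi_l(B-1)$ be the subset sums of group $l$.

Set $T_0=B^k$ and $h_0(t)=t$. For $l=1,\dots,k$, let $h_l$ be the distance from $h_{l-1}$ to the nearest multiple of $2B^{k-l}$. As a function of $h_{l-1}\in[0,B^{k-l+1}]$, it has $B$ pieces. Each piece is mapped isometrically onto $[0,B^{k-l}]$, and distances to the integers are preserved.

Let $r_l\in\{0,\dots,B-1\}$ be the index of the piece containing $h_{l-1}(t)$. Every tuple $(r_1,\dots,r_k)$ occurs on exactly one unit interval of times, on which $h_k$ runs through $[0,1]$.

Let $\Phi_l$ be a continuous piecewise linear function of $h_{l-1}$, with at most $2B$ pieces, that equals $\phi_l(r)$ on piece $r$ except within $1/4$ of its ends. Put

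$$z=\max\Bigl(0,\ \tfrac14-\bigl|h_k-\tfrac12\bigr|-\Bigl|\sum_l\Phi_l-A\Bigr|\Bigr).$$

This function vanishes unless $|h_k-\frac12|<\frac14$, and in that case $\Phi_l=\phi_l(r_l)$ for all $l$. So $16\int z$ is the number of subsets with sum $A$.

A continuous piecewise linear function of one variable is a difference of two convex ones with no additional breakpoints, so it takes three gates. The circuit for $z$ therefore has $6k+3$ gates. Lemma 6 gives instances with $12k+6$ machines and length $B\,n^{O(1)}$.

For a given $m\ge18$, take $k=\lfloor(m-6)/12\rfloor\ge m/30$. An $O(N^{cm})$ algorithm would solve Subset Sum in time $2^{30cn}n^{O(1)}$. This contradicts ETH for small $c$. □

### 4.2 Alternative routes

In an acyclic network whose arc costs are affine in $t$, let $V(t)$ be the cost of a cheapest route. Carstensen [4] showed that $V$ can have $n^{\Omega(\log n)}$ pieces on $n$ nodes; see also [14, 8]. The next lemma is an explicit variant of that construction, in which the cheapest route spells out the digits of $t$.

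Fix $k\ge1$. Put $B=2^k$, $L=2^k-1$ and $\eta_i=(4B)^{-i}$. A *word* is a sequence $(r_1,\dots,r_L)$ of letters from $\{0,\dots,B-1\}$. Position $\ell$ has *level* $i$ if $2^{i-1}$ is the largest power of two dividing $\ell$.

For $d\in\{0,\dots,B-1\}^k$, the *word of $d$* has the letter $d_i$ at every position of level $i$. Put

$$\alpha_i=\sum_{h\le i}d_h\eta_h,\qquad J_d=[\alpha_k,\ \alpha_k+\eta_k/4]\subset[0,1].$$

**Lemma 8.** *In time $2^{O(k)}$ one can build a layered network, with integer affine arc costs, whose routes correspond to the words. Distinct words have distinct cost functions. For $t\in J_d$, the word of $d$ is cheaper than every other word by at least $1$.*

*Proof.* Write $\sigma_\ell=r_1+\dots+r_{\ell-1}$. For a position $\ell$ of level $i$, put

$$E_\ell=\sum_{h<i}\eta_h\bigl(\sigma_{\ell+2^{h-1}}\,r_{\ell+2^{h-1}}-\sigma_{\ell-2^{h-1}}\,r_{\ell-2^{h-1}}\bigr)+\tfrac12\eta_ir_\ell^2-t\,r_\ell.$$

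For $t\in[0,1]$ we have $|E_\ell|\le2LB$. Give a word the cost $\sum_\ell\epsilon^{\operatorname{level}(\ell)}E_\ell$, where $\epsilon=\eta_k/(32L^2B)$.

This cost is a sum of terms that each depend on one triple $(\ell,\sigma_\ell,r_\ell)$ and are affine in $t$. It is therefore the route cost in a network with nodes $(\ell,\sigma_\ell)$ and one outgoing arc per letter, the last layer being merged into the end node.

Fix $t\in J_d$. Downward induction on $i$ gives $0\le t-\alpha_i\le\eta_i/4$. Hence

$$\theta_i:=(t-\alpha_{i-1})/\eta_i\in[d_i,\ d_i+\tfrac14].$$

Call a letter correct if it agrees with the word of $d$. Let $\ell$ have level $i$, and suppose that all letters of levels below $i$ are correct. For $h<i$, the positions $\ell\pm2^{h-1}$ have level $h$, so both carry $d_h$. All positions between them, except $\ell$, have level below $i$. Their two values of $\sigma$ thus differ by $r_\ell$ plus a number determined by $d$. Up to a term that does not depend on the word, $E_\ell$ is then

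$$r_\ell(\alpha_{i-1}-t)+\tfrac12\eta_ir_\ell^2=\tfrac12\eta_i(r_\ell-\theta_i)^2-\tfrac12\eta_i\theta_i^2.$$

This is smallest at $r_\ell=d_i$, and any other letter adds at least $\eta_i/4$.

Now take a word with an incorrect letter, and let $i$ be the lowest level of such a letter. Compare it with the word of $d$. The terms of levels below $i$ agree. Those of level $i$ are larger by at least $\epsilon^i\eta_i/4$ in total. Those of higher levels are smaller by at most $4L^2B\epsilon^{i+1}=\epsilon^i\eta_k/8$. The excess is therefore at least $\epsilon^k\eta_k/8$.

Scale the costs so that all coefficients are integer multiples of $B^L$ and this excess is at least $B^L$. Then add $\sum_\ell r_\ell B^{\ell-1}$, which lies in $[0,B^L-1]$ and identifies the word. All numbers have $2^{O(k)}$ bits. □

**Lemma 9.** *From a 3-SAT formula with $k^2$ variables one can build, in time $2^{O(k)}$, two layered networks with affine arc costs such that the two values of $\int_0^1V$ decide satisfiability. It suffices to know these values to $2^{O(k)}$ binary places.*

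*Proof.* Read a word as a truth assignment through the bits of its letters at positions $1,2,4,\dots,2^{k-1}$. The words of the various $d$ give all assignments.

Place one copy of the network of Lemma 8 in series for each of the $O(k^6)$ distinct clauses. Attach two bits to every node. The first records whether the letters read in the current copy satisfy its clause. The second records whether all earlier copies satisfied theirs. Add final arcs to a common end node and discard useless nodes.

Routes now correspond to tuples of words, one per clause. Call a route *accepting* if each word satisfies its clause. Give the final arc cost $-\theta$ on accepting routes and $0$ on the others. Let $V_\theta$ be the cheapest cost, where $0\le\theta<1$. Then $0\le V_0-V_\theta\le\theta$.

If $d$ satisfies the formula, the difference equals $\theta$ throughout $J_d$. Its integral is then at least $\theta\eta_k/4$.

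Suppose that the formula is unsatisfiable. Then every accepting route uses two different words. So $V_\theta(t)<V_0(t)$ requires two different words whose costs at time $t$ are within $\theta$ of each other. Their cost functions are distinct and have integer coefficients, so each pair of words allows a set of times of measure at most $2\theta$. The integral of the difference is therefore at most $\theta^2B^{2L}$.

With $\theta=\eta_k/(8B^{2L})$, the two cases are separated by $\theta\eta_k/8$. □

**Theorem 10.** *Under ETH, SCAP with general routing networks cannot be solved in time $N^{o(\log N)}$, even with one machine, one job and affine costs. Under the same hypothesis, it is not NP-hard for any fixed $m$.*

*Proof.* Use a network from Lemma 9 as the routing network, with $T=1$. All routes have the same number $\ell$ of arcs, and we put $p_o=1/\ell$.

Let $\Lambda$ be twice the sum of the absolute slopes of the arc costs. Take the arc costs as the functions $g_o$, but add $\Lambda(1-t)$ on arcs leaving the start node and subtract it on arcs entering the end node. Sending flow at rate one along a cheapest route at every time is feasible and costs $\int_0^1V$.

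For the converse, take the price $v=H-V$, where $H\ge\max V$. In (6), the added terms contribute $\Lambda(t_\ell-t_1)$. This covers the change caused by moving all times to $t_\ell$. So (6) is at least $V(t_\ell)+v(t_\ell)=H$, and Lemma 1 gives the lower bound $H-\int_0^1 v=\int_0^1V$.

The optimal value is thus $\int_0^1V$. Since $N=2^{O(k)}$, an $N^{o(\log N)}$ algorithm would solve 3-SAT with $k^2$ variables in time $2^{o(k^2)}$.

Finally, NP-hardness for a fixed $m$ would give a quasi-polynomial algorithm for 3-SAT by Theorem 2. □

### 4.3 Unrelated machines

Suppose that every job is exclusive and consists of one operation, which may run on any of its eligible machines with a machine-dependent processing time. The *mean busy time* of job $j$ is

$$M_j=\int t\sum_{o\text{ of }j}y_o(t)\,dt.$$

Minimizing $\sum_jw_jM_j$ with positive weights is the case $g_o(t)=w_jt$ of SCAP. By Remark 1, its optimum is attained by a preemptive schedule.

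**Theorem 11.** *Under ETH, when $m$ is part of the input, $\sum_jw_jM_j$ cannot be minimized on unrelated machines in time $N^{o(\log N)}$. Unconditionally, there are instances with $m$ machines and $m$ jobs in which every optimal preemptive schedule has $m^{\Omega(\log m)}$ preemptions.*

*Proof.* Start from an acyclic network with affine arc costs. Write each cost as $\gamma(2-t)+\gamma'(3-t)$, and subdivide the arc into two consecutive arcs bearing these two terms. Now every node $w$ other than the end node has a number $C_w\in\{2,3\}$ such that each arc $ww'$ costs $\gamma_{ww'}(C_w-t)$. Put $S=1+6\sum|\gamma_{ww'}|$.

Create a job for each of the $n$ nodes other than the end node. Create a *shared* machine for each node other than the start node. Job $w$ runs at speed $S-\gamma_{ww'}$ on machine $w'$ if $ww'$ is an arc, and at speed $S$ on machine $w$ if that machine exists. These speeds lie in $[1,2S]$.

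By acyclicity, a perfect matching of these jobs to the shared machines consists of a route, with every other job on its own machine. At time $t\in[0,1]$, weight each pair by its speed times $C_w-t$. The maximum weight of a matching is then

$$W(t)=S\sum_w(C_w-t)-V(t).$$

By the choice of $S$, a matching that is not perfect has weight at most $W(t)-1$.

Let $F\ge2S$. Give job $w$ the size $F(C_w-1)$ and a private machine on which it has speed $F$. For each private machine, add a *blocking* job $j$ that can run only there, with size $F^3$, speed $F^3$ and $C_j=1$. Processing times are sizes divided by speeds, and the weight $w_j$ of each job is its size. Take any horizon $T\ge3$.

Say that a job $j$ running at speed $s$ at time $t$ earns profit at rate $s(C_j-t)$. The cost of any schedule is $\sum_jw_jC_j$ minus its total profit. Put

$$\Pi=\int_0^1W+\frac{nF^3}2+\sum_w\frac{F(C_w-1)^2}2.$$

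No schedule earns more than $\Pi+9n/F$, for the following reasons.

- Before time $1$, the shared machines earn at rate at most $W(t)$.
- Before time $1$, a private machine earns at rate at most $\max(F^3(1-t),3F)$. The integral of this is at most $F^3/2+9/F$.
- After time $1$, blocking jobs earn nothing positive, and job $w$ earns at rate at most $F\max(0,C_w-t)$.

Conversely, run the blocking jobs and a maximum-weight matching at each time of $[0,1]$. Then finish each job $w$ on its private machine. It ends between $C_w-2S/F$ and $C_w$, so the profit is at least $\Pi-2nS^2/F$.

The optimal value therefore determines $\int_0^1V$ to within

$$\Delta=n(9+2S^2)/F.$$

For the networks of Lemma 9, a number $F$ of $2^{O(k)}$ bits gives the required precision. This proves the first assertion.

For the second, use the network of Lemma 8 and choose $F$ so that $\Delta<\eta_k/4$. In an optimal schedule, the profit of the shared machines on $[0,1]$ is within $\Delta$ of $\int_0^1W$. Throughout $J_d$, every matching other than the one given by the word of $d$ loses at least $1$ per unit time. Since $J_d$ has length $\eta_k/4$, that matching must be used.

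The schedule thus uses $2^{k^2}$ different matchings. Each change of matching starts or stops a job on some machine. The instance has $m=2n=2^{O(k)}$ machines and as many jobs, so there are $m^{\Omega(\log m)}$ preemptions. □

## 5 Application to earliness-tardiness and holding costs

### 5.1 A lower bound for the job shop

Consider a non-preemptive job shop in which an operation of length $p$ that completes at time $C$ costs $\max(\alpha(d-C),\beta(C-d))$, with $\alpha,\beta\ge0$. Each operation has its own data $p,d,\alpha,\beta$. Following [17], give it the cost function

$$g(t)=\begin{cases}\alpha(d-p/2-t)&t\le d-p,\\0&d-p<t<d,\\\beta(t-d+p/2)&t\ge d.\end{cases}$$

If the operation is late by $x\in[0,p]$, the mean of $g$ over its execution is $\beta x(x+p)/(2p)\le\beta x$. For $x\ge p$ the mean is exactly $\beta x$. Earliness is symmetric.

Declare all jobs exclusive and take $T=\max_od_o+\sum_op_o$. Some optimal non-preemptive schedule ends by time $T$. It is feasible for SCAP, and its cost there is no larger. So for every fixed number of machines, Theorem 2 computes the shop version of Sourd's lower bound exactly and in polynomial time.

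### 5.2 Fluid networks with holding costs

**Corollary 12.** *Consider a fluid network with $m$ machines in which each buffer feeds at most one next buffer and all routes lead out of the system. Allow arbitrary initial contents and $a$ arrival streams of constant rate. A control minimizing linear holding costs over a finite horizon can be computed exactly in time $N^{O(m+a)}$.*

*Proof.* Let the horizon be $[0,T_0]$. Make the initial content of each buffer a non-exclusive job that follows the remaining route, with processing times and holding costs scaled by its amount. Treat the total input of each arrival stream in the same way, but give it an additional first operation. This operation has its own machine, processing time $T_0$ and window $[0,T_0]$, which forces it to run at a constant rate. Its start node has no holding cost.

Controls of these jobs add up to a control of the network. Conversely, a control of the network splits into controls of the jobs by serving each buffer first in, first out.

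If node $w$ has holding cost $h_w$, give the operation from $w$ to $w'$ the cost $(h_{w'}-h_w)\max(0,T_0-t)$. Then (1) equals the holding cost over $[0,T_0]$ up to a known constant. With $T=T_0+\sum_op_o$, unfinished work can be completed at no cost. Theorem 2 applies with $m+a$ machines. □

The case $a=0$ covers the fluid job shops of [3], and the case $a\le1$ covers re-entrant lines.

## 6 Conclusion

The continuous assignment approach extends to job shops, exactly and in polynomial time, when the number of machines is fixed. Under ETH the degree of the polynomial must grow linearly with that number, and general routing networks raise the complexity to $N^{\Theta(\log N)}$ for every fixed number of machines. The results are theoretical, and we report no computational experiments.

Two gaps remain. For flexible routes, the exponent lies between $\Omega(m)$ and $O(m^2)$. For unrelated machines with $m$ in the input, we have a superpolynomial lower bound but no matching algorithm. The second gap is closely related to the number of breakpoints of the parametric assignment problem [10].
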